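\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}

\begin{document}

\title{A Short Convergence Proof for Overrelaxed\\ Fast Proximal Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the non-asymptotic bound of Helou, Zibetti, and Herman for fast proximal gradient methods with variable overrelaxation. Their condition on the overrelaxation parameter is shown, by one substitution, to be equivalent to a one-step energy inequality, from which the bound follows at once. No convexity, smoothness estimate, or property of the proximal operator is used. The bound in terms of the starting point is obtained from the same equivalence at the first iteration. Examples show that the constant is optimal and that two sign assumptions, implicit in the original proof, cannot be omitted.

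\medskip
\noindent\textbf{Mathematics Subject Classification} 65K05, 90C25
\end{abstract}

\section{Introduction}

This paper concerns accelerated algorithms for the problem
\[
\min\quad\Psi(\bx):=f(\bx)+\phi(\bx),
\]
in which $f,\phi:\mathbb{R}^n\to\mathbb{R}$ are convex and $f$ has an $\mathcal{L}$-Lipschitz gradient. Everything below also applies to a closed proper convex $\phi$ that takes the value $+\infty$, provided that the iterates $\bx_k$ and the reference point $\bx^*$ lie in its domain.

Helou, Zibetti, and Herman \cite[Theorem~1]{HZH} proved a single bound that covers a large family of such algorithms. They derive a balance equation for the objective values over one iteration and then use their hypothesis to discard its error terms. We start from the hypothesis instead. When its terms are written out, most of them cancel, and what is left is the desired energy inequality itself. There is then no balance equation to derive and there are no error terms to carry. The energy is the same as in \cite{HZH}; our contribution is this shorter route to it, which also shows that the theorem is purely algebraic.

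Section~\ref{sec:review} discusses earlier proofs, and Section~\ref{sec:method} recalls the algorithm. The proof is in Section~\ref{sec:analysis}. Section~\ref{sec:examples} tests the statement on a scalar quadratic, and Section~\ref{sec:conclusions} concludes.

\subsection{The Proximal Gradient Step}

For $L>0$, the proximal gradient step from $\by$ is $P_L(\by):=\argmin_{\bx}Q_L(\bx,\by)$, where
\[
Q_L(\bx,\by):=f(\by)+\langle\nabla f(\by),\bx-\by\rangle+\frac L2\|\bx-\by\|^2+\phi(\bx).
\]
With $\bz=P_L(\by)$, three gaps are attached to this step in \cite{HZH}:
\begin{equation}\label{eq:gaps}
\begin{aligned}
\Delta_a(L,\by)&:=f(\by)+\langle\nabla f(\by),\bz-\by\rangle+\tfrac L2\|\bz-\by\|^2+\phi(\bz)-\Psi(\bz),\\
\Delta_b(\bx,\by)&:=f(\bx)-f(\by)-\langle\nabla f(\by),\bx-\by\rangle,\\
\Delta_c(L,\bx,\by)&:=\phi(\bx)-\phi(\bz)+\langle\nabla f(\by)+L(\bz-\by),\bx-\bz\rangle.
\end{aligned}
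\end{equation}
Their sum is denoted by $\Delta(L,\bx,\by)$.

\section{Literature Review}\label{sec:review}

The $O(1/k^2)$ rate for smooth convex minimization is due to Nesterov \cite{Nes}. Beck and Teboulle obtained it for the composite problem with the Fast Iterative Shrinkage-Thresholding Algorithm (FISTA) \cite{BT1} and its monotone version MFISTA \cite{BT2}. They apply a proximal gradient inequality at the previous iterate and at a minimizer, and combine the results to show that an energy decreases. This energy is a weighted objective gap plus a squared distance. Bansal and Gupta \cite{BG} survey arguments of this type.

The shortest proof for FISTA that we know applies the inequality only once, at a convex combination of those two points, and then uses convexity of $\Psi$. See Chambolle and Dossal \cite{CD}, the earlier related argument of Tseng \cite{Tse}, and the expositions in \cite[Chapter~10]{Beck} and \cite[Theorem~6.6]{Hab}. That proof discards the slack in both inequalities. The theorem of \cite{HZH} allows the algorithm to spend all of this slack on overrelaxation, so it is not covered by that argument.

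Overrelaxation by a parameter $\eta_k$ appears in the work of Yamagishi and Yamada \cite{YY} and of Zibetti, Helou, Regatte, and Herman \cite{ZHRH}. The value $\eta_k=2$ gives the momentum of the Optimized Gradient Method of Kim and Fessler \cite{KF}. More recently, Wang and Peypouquet \cite{WP} analyzed the monotone method with constant parameters $L_k=L\geq\mathcal{L}$ and $0<\eta_k=\eta\leq2-\mathcal{L}/L$. They expand the change in the energy and apply the proximal gradient inequality twice.

The only earlier proof of the general theorem that we know is the original one. It consists of a lemma, proved in six displayed formulas, and a further computation in fifteen. Its corollary requires a separate computation for the first iteration. Our two starting identities are known: \eqref{eq:update} is equations (43)--(44) of \cite{HZH} and, for constant parameters, equation (12) of \cite{WP}, while \eqref{eq:sum} is a rearrangement of \cite[Lemma~1]{HZH}. We obtain both directly from the definitions, so no earlier result is assumed in the proof of the theorem.

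\section{The Method}\label{sec:method}

Algorithm~\ref{alg} is the Non-Deterministic Proximal Gradient Method (NDPGM) of \cite{HZH}. With $\eta_k=1$, the choice $\bx_k=\bz_k$ gives the FISTA iteration, and choosing the better of $\bz_k$ and $\bx_{k-1}$ gives that of MFISTA. The methods called FPGM and MFPGM in \cite{HZH} make the same two choices with a variable $\eta_k$.

\begin{algorithm}[ht]
\caption{NDPGM}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input} $t_1\geq1$ and $\bx_0,\by_1\in\mathbb{R}^n$
\STATE \textbf{for} $k=1,\dots,N$
\STATE \quad\textbf{choose} $L_k>0$ and \textbf{set} $\bz_k=P_{L_k}(\by_k)$
\STATE \quad\textbf{choose} $\bx_k\in\mathbb{R}^n$ and $\eta_k\in\mathbb{R}$
\STATE \quad\textbf{set} $t_{k+1}=\bigl(1+\sqrt{1+4t_k^2}\bigr)/2$
\STATE \quad\textbf{set} $\by_{k+1}=\bx_k+\frac{t_k-1}{t_{k+1}}(\bx_k-\bx_{k-1})+\frac{t_k}{t_{k+1}}(\bz_k-\bx_k)+\frac{t_k}{t_{k+1}}(\eta_k-1)(\bz_k-\by_k)$
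\end{algorithmic}
\end{algorithm}

Given a reference point $\bx^*\in\mathbb{R}^n$, the condition imposed in \cite{HZH} on iteration $k$ is
\begin{multline}\label{eq:condition}
(\eta_k-1)t_k^2\|\bz_k-\by_k\|^2\leq\frac{2}{L_k}\Bigl(t_k(t_k-1)\Delta(L_k,\bx_{k-1},\by_k)\\
+t_k\Delta(L_k,\bx^*,\by_k)+t_k^2\bigl(\Psi(\bz_k)-\Psi(\bx_k)\bigr)\Bigr).
\end{multline}

\section{Convergence Analysis}\label{sec:analysis}

We first identify what \eqref{eq:condition} says. Write
\[
s_k:=\eta_k/L_k,\qquad d_k:=\Psi(\bx_k)-\Psi(\bx^*),\qquad \bv_k:=(t_k-1)(\by_k-\bx_{k-1})+(\by_k-\bx^*).
\]

\begin{lemma}\label{lem}
For any $\bx^*$, any $k\geq1$, and $\eta_k>0$, condition \eqref{eq:condition} is equivalent to
\begin{equation}\label{eq:energy}
E_k:=2s_kt_k^2d_k+\|\bv_{k+1}\|^2\;\leq\;2s_kt_k(t_k-1)d_{k-1}+\|\bv_k\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\br_k:=\bz_k-\by_k$. Step~6, multiplied by $t_{k+1}$, reads
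\begin{equation}\label{eq:update}
\bv_{k+1}=\bv_k+\eta_kt_k\br_k.
\end{equation}
When the three lines of \eqref{eq:gaps} are added, $f(\by)$, $\nabla f(\by)$, and $\phi(\bz)$ cancel, which leaves
\begin{equation}\label{eq:sum}
\Delta(L_k,\bx,\by_k)=\Psi(\bx)-\Psi(\bz_k)-L_k\langle\br_k,\by_k-\bx\rangle-\tfrac{L_k}{2}\|\br_k\|^2.
\end{equation}
Substitute this into \eqref{eq:condition}. The weights $t_k(t_k-1)$ and $t_k$ add up to $t_k^2$, so $\Psi(\bz_k)$ cancels, as does a term $-t_k^2\|\br_k\|^2$ on each side. What remains is
\[
2t_k\langle\br_k,\bv_k\rangle+\eta_kt_k^2\|\br_k\|^2\leq\frac{2}{L_k}\bigl(t_k(t_k-1)d_{k-1}-t_k^2d_k\bigr).
\]
Multiplication by $\eta_k$ turns the left side into $\|\bv_{k+1}\|^2-\|\bv_k\|^2$, by \eqref{eq:update}. This is \eqref{eq:energy}.
\end{proof}

We can now prove \cite[Theorem~1]{HZH}. We make explicit the assumptions $\eta_k>0$ and $d_k\geq0$. They are absent from the original statement, but its proof uses them in passing from (46) to (48), and Section~\ref{sec:examples} shows that the statement is false if either is dropped.

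\begin{theorem}\label{thm}
Run Algorithm~\ref{alg} with all $\eta_k>0$. Let $\bx^*$ be a minimizer of $\Psi$ or, more generally, any point with $\Psi(\bx^*)\leq\Psi(\bx_k)$ for all $k\geq1$. Assume that \eqref{eq:condition} and $\eta_k/L_k\leq\eta_{k-1}/L_{k-1}$ hold for all $k\geq2$. Then, for all $k\geq1$,
\begin{multline}\label{eq:bound}
\Psi(\bx_k)-\Psi(\bx^*)\leq\frac{2L_k}{\eta_k(k+2t_1-1)^2}\biggl(\frac{2\eta_1t_1^2\bigl(\Psi(\bx_1)-\Psi(\bx^*)\bigr)}{L_1}\\
+\|\eta_1t_1(\bz_1-\by_1)+t_1\by_1-(t_1-1)\bx_0-\bx^*\|^2\biggr).
\end{multline}
\end{theorem}

\begin{proof}
For $k\geq2$, Step~5 gives $t_k(t_k-1)=t_{k-1}^2$ and $t_k\geq t_{k-1}+\frac12$. As $s_kd_{k-1}\leq s_{k-1}d_{k-1}$, the right side of \eqref{eq:energy} is at most $E_{k-1}$. Hence, for all $k\geq1$,
\begin{equation}\label{eq:chain}
\tfrac12s_k(k+2t_1-1)^2d_k\leq2s_kt_k^2d_k\leq E_k\leq E_1.
\end{equation}
By \eqref{eq:update}, $E_1$ is the quantity in large parentheses in \eqref{eq:bound}.
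\end{proof}

These two proofs use nothing about $f$, $\phi$, or $P_L$. They remain valid word for word for arbitrary real functions on a real inner product space, with arbitrary vectors in place of $\nabla f(\by_k)$ and $\bz_k$, as long as the gaps \eqref{eq:gaps} are formed with the same vectors. In particular, $\bz_k$ may be an inexact proximal point for which \eqref{eq:condition} holds.

Convexity is needed only to replace \eqref{eq:condition} by a test that does not involve $\bx^*$. The test of \cite{HZH}, with its denominator cleared, is
\begin{multline}\label{eq:test}
(\eta_k-1)\frac{L_k}{2}\|\bz_k-\by_k\|^2\leq\Delta_a(L_k,\by_k)+\Psi(\bz_k)-\Psi(\bx_k)\\
+(1-1/t_k)\bigl(\Delta_b(\bx_{k-1},\by_k)+\Delta_c(L_k,\bx_{k-1},\by_k)\bigr).
\end{multline}

\begin{corollary}\label{cor}
Let $t_1=1$ and $\by_1=\bx_0$, and let $\bx^*$ be as in Theorem~\ref{thm}. If \eqref{eq:test} holds for all $k\geq1$ and $\eta_k/L_k$ is positive and nonincreasing, then
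\[
\Psi(\bx_k)-\Psi(\bx^*)\leq\frac{L_k\|\bx_0-\bx^*\|^2}{2\eta_kt_k^2}\leq\frac{2L_k\|\bx_0-\bx^*\|^2}{\eta_k(k+1)^2}.
\]
\end{corollary}

\begin{proof}
Convexity of $f$ gives $\Delta_b(\bx^*,\by_k)\geq0$. Since $\bz_k$ minimizes $Q_{L_k}(\cdot,\by_k)$, the vector $-\nabla f(\by_k)-L_k(\bz_k-\by_k)$ is a subgradient of $\phi$ at $\bz_k$, so $\Delta_c(L_k,\bx^*,\by_k)\geq0$. Add $1/t_k$ times these two gaps to the right side of \eqref{eq:test} and multiply by $2t_k^2/L_k$. The result is \eqref{eq:condition}, so \eqref{eq:chain} holds. Finally, \eqref{eq:energy} with $k=1$ reads $E_1\leq\|\bx_0-\bx^*\|^2$.
\end{proof}

Algorithm~6 of \cite{HZH}, with $K=0$ and positive $\eta_k$, enforces these hypotheses by construction. We therefore recover \cite[Corollary~1]{HZH}, whose numerator is misprinted with $\bx_k$ in place of $\bx_0$ (compare equation (20) there). The rate in \cite[Theorem~2]{WP} follows too. Indeed, the descent lemma gives $\Delta_a(L,\by_k)\geq\frac12(L-\mathcal{L})\|\bz_k-\by_k\|^2$, and $\Delta_b,\Delta_c\geq0$ as above. Thus \eqref{eq:test} holds when $L_k=L$, $\eta_k\leq2-\mathcal{L}/L$, and $\Psi(\bx_k)\leq\Psi(\bz_k)$.

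\section{Examples}\label{sec:examples}

This section is not needed for the proof. Throughout it, $n=1$, $f(x)=x^2/2$, $\phi=0$, $t_1=1$, and $L_k=1$. Then $z_k=0$ and $\Delta(1,x,y)=(x-y)^2/2$.

\paragraph{The reference point cannot be arbitrary.}
Take $x^*=1$, $x_0=y_1=-\frac12$, $x_1=x_2=0$, $\eta_1=3$, and $\eta_2=1$. For $k=1$, condition \eqref{eq:condition} reads $\frac12\leq\frac94$. For $k=2$, its left side is zero and its right side is nonnegative. The ratio $\eta_k/L_k$ decreases. However, $v_2=0$ and $E_1=-3$, so \eqref{eq:bound} at $k=2$ would assert that $-\frac12\leq-\frac23$.

\paragraph{The overrelaxation parameter must be positive.}
Take $x^*=0$, $x_0=y_1=1$, $x_1=0$, and $\eta_1=-1$. Condition \eqref{eq:condition} reads $-2\leq1$, but \eqref{eq:bound} at $k=1$ would assert that $0\leq-2$.

\paragraph{The constant is optimal for NDPGM.}
Fix $N\geq2$, and take $x^*=0$ and $x_0=y_1=1$. Choose $\eta_k=2$ and $x_k=0$ for $1\leq k<N$, followed by $\eta_N=1$ and $x_N=1/t_N$. For $k\leq N$ we have $v_k=t_ky_k$, so \eqref{eq:update} becomes $v_{k+1}=(1-\eta_k)v_k$. Hence $|v_k|=1$ for $k\leq N$ and $v_{N+1}=0$. Both sides of \eqref{eq:energy} equal $1$ at every iteration, so Lemma~\ref{lem} shows that the hypotheses of Theorem~\ref{thm} hold. The ratio of the left side of \eqref{eq:bound} to its right side at $k=N$ is $(N+1)^2/(4t_N^2)$. This tends to $1$, because $t_{k+1}-t_k\to\frac12$.

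\section{Conclusions and Future Work}\label{sec:conclusions}

The overrelaxation condition of \cite{HZH} is the energy inequality \eqref{eq:energy} in different notation. This observation gives the main theorem and its corollary together. It also shows that the condition cannot be weakened while \eqref{eq:energy} is retained. A wider computable range for $\eta_k$ than that of \eqref{eq:test} must therefore come either from positive lower bounds on the two gaps at $\bx^*$ or from a different energy estimate, for example one that carries unused slack from one iteration to the next.

\end{document}
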